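\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\len}{\operatorname{len}}

\title{Replicating both cases and controls removes the need for a null distribution in association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Association studies are replicated because any cohort may carry systematic errors, which make the theoretical null distribution unreliable. Standard replication rules bound the false-positive rate only when such errors are confined to particular cohorts, and sharing controls between stages weakens these bounds.

This paper treats the case in which every cohort is affected. Errors are independent between cohorts, but their distributions across variables are entirely unknown and need not be normal, symmetric or light-tailed. Provided that most variables are null, a single procedure controls the false discovery proportion in finite samples.

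Study designs then fall into two classes. If one source of error can imitate an association, as happens with a single case cohort or a single control cohort, no valid procedure has non-trivial power. In every other design, the procedure is asymptotically as powerful as an oracle which knows all the distributions. This is proved for essentially arbitrary errors when a fixed proportion of variables is associated. For normal errors it is proved at every level of sparsity, down to one associated variable. In case-control designs, the oracle's sparse detection threshold is also attained for a range of light and heavy tails, and for normal errors with rare gross contamination.

The sparse results rest on a rigidity property of sums of independent variables, by which a sample of size $m$ can certify a null probability much smaller than $1/m$.

\section*{Introduction}

In a genome-wide association study (GWAS), the allele frequency of a variant (SNP) in a cohort may be distorted by genotyping error or confounding. Liley~\cite{liley} called this \emph{aberrance}, and compared three designs built on discovery cohorts $C_0,C_1$ and replication cohorts $C_0',C_1'$, where subscript 0 denotes controls. Method A keeps the two stages separate, method B pools the controls for replication, and method C pools them throughout. Pooling generally gains power, but the worst-case type-1 error rate with aberrance in $C_0$ rises to 1. None of the three methods is reliable when aberrance is widespread among the cohorts.

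This leaves open what replication can achieve when no cohort is trusted. Its informal justification is that independently collected cohorts are unlikely to go wrong at the same SNP. This paper takes that independence as its main assumption, and shows that it can replace knowledge of the null distribution, in a wide range of settings at no asymptotic cost in power.

Most existing approaches assume more about the null. Genomic control and the empirical null~\cite{devlin,efron} retain a normal shape. Even then, against arbitrary alternatives, an oracle can be matched only if associations are sufficiently sparse~\cite{roquain}. Distribution-free methods use symmetry~\cite{arias}, invariance of the samples under a group~\cite{he,prepivot}, or variables known to be null~\cite{mary}. None of these need be available when cohorts are aberrant. Methods for replicability~\cite{bogomolov,liulin} generally start from a valid test in each study.

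The closest earlier work is that of Zhao and Nguyen~\cite{zhao}, who handle unknown nulls by multiplying the empirical tail probabilities of independent studies. That product is not valid when controls are shared, and it restricts the rule to one threshold per study. We know of no earlier result in this setting which combines finite-sample error control with the power of the fully informed, pooled analysis.

Several ingredients are borrowed. Identification of distributions from repeated measurements goes back to Kotlarski~\cite{kotlarski}, and the finite-difference argument used for it here is classical~\cite{klr}. Maximising over a confidence set follows~\cite{berger,ignatiadis}, and simultaneous bounds on false discoveries follow~\cite{genovese}. These ideas suffice when a fixed proportion of SNPs is associated.

The sparse case needs a new argument. To declare a single hit among $m$ SNPs, a null probability must be shown to be well below $1/m$, where the sample gives no direct information. Stability versions of Cram\'er's decomposition theorem~\cite{linnik} are far too coarse for this, and Lemma~\ref{lem:rigid} takes their place.

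\section*{Results}

\subsection*{Overview of method}

Let the observed allele frequency of SNP $i\le m$ in cohort $k$, on a suitable scale, be $\mu_i+e_{ik}$ in controls and $\mu_i+\theta_i+e_{ik}$ in cases. The error $e_{ik}$ includes both sampling noise and aberrance. Since $\mu_i$ is arbitrary, we work with a vector of differences between cohorts. This has the form
\begin{equation}
Y_i=\theta_i c+\sum_{k=1}^K e_{ik}v_k\in\R^d \label{eq:model}
\end{equation}
for known non-zero vectors $c,v_1,\dots,v_K$, which we call the \emph{design}. Any design is allowed. Thus $Y_i$ may consist of a few summary statistics, and a batch effect common to several cohorts may be added as a further source of error. We assume the following.

\begin{itemize}
\item[A1.] For each SNP, $\theta_i,e_{i1},\dots,e_{iK}$ are independent. The error $e_{ik}$ has a distribution $F_k$ which is the same for all SNPs, and is otherwise arbitrary and unknown.
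\item[A2.] Effects may be fixed or random. The average $G$ of their distributions has $\pi_0:=G(\{0\})\ge\pi_*$, for a known constant $\pi_*>1/2$.
\item[A3.] The SNPs can be divided into $L$ classes, within each of which they are independent. The number $L$ is fixed and known. This allows linkage disequilibrium of bounded range.
\end{itemize}

Denote by $P_0$ the distribution of $Y_i$ at a null SNP, by $P$ its distribution when the effect is drawn from $G$, and by $s=m(1-\pi_0)$ the expected number of associated SNPs.

A \emph{region} is a finite Boolean combination of half-spaces of $\R^d$ with rational coefficients. Let $\len(R)$ be the length of the shortest formula for $R$ in a fixed prefix-free binary code, with integers written in base 2. Then $\sum_R2^{-\len(R)}\le1$. A formula with a bounded number of half-spaces, and numerators and denominators of size at most $n$, has length $O(\log n)$. Only the finitely many regions with $\len(R)\le m$ are used.

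Given $q,\delta\in(0,1)$, the proposed procedure, which we call \emph{method D}, is as follows.
\begin{enumerate}
\item Let $N(R)$ be the number of SNPs with $Y_i\in R$, and set $\lambda_R=\log(3\cdot2^{\len(R)}/\delta)$.
\item Call distributions $(\tilde F_1,\dots,\tilde F_K,\tilde G)$ a \emph{candidate} if $\tilde\pi_0\ge\pi_*$ and
\[
\Big|\sqrt{N(R)}-\sqrt{m\tilde P(R)}\Big|\le\sqrt{L\lambda_R}\qquad\text{for all }R.
\]
Tildes denote quantities computed from these distributions.
\item Let $\nu(R)$ be the supremum of $m\tilde\pi_0\tilde P_0(R)$ over all candidates, and set
\[
U(R)=\min\Big\{\big(\sqrt{\nu(R)}+\sqrt{L\lambda_R}\big)^2,\ e^{\lambda_R}\nu(R)\Big\}.
\]
\item Among regions with $U(R)\le qN(R)$, choose one which maximises $N(R)-U(R)$, and declare its SNPs to be hits. If there is no candidate or no such region, declare none.
\end{enumerate}

\subsection*{General properties}

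\begin{theorem}\label{thm:valid}
Under A1--A3, for every design and every $m$, the probability that more than a proportion $q$ of the hits of method D are null is at most $\delta$. In particular, its false discovery rate is at most $q+\delta$.
\end{theorem}

\emph{Power} will mean the expected number of true hits divided by $s$. The benchmark is an oracle which knows $F_1,\dots,F_K$ and $G$, and chooses the best Borel rejection set at marginal false discovery rate $q$, as in~\cite{sun}. Its power is
\[
\Pi(q)=\sup\Big\{\frac{P(R)-\pi_0P_0(R)}{1-\pi_0}:\ \pi_0P_0(R)\le qP(R)\Big\}.
\]
In all limits $m\to\infty$, the design and $q$ are fixed, and method D uses $\delta=1/\log m$. A design is called \emph{replicated} if no $v_k$ is a multiple of $c$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] Suppose the design is not replicated, and SNPs are independent with identically distributed effects. Any procedure with the guarantee of Theorem~\ref{thm:valid} declares no hits with probability at least $1-\delta$, however large the effects are.
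\item[(b)] Suppose the design is replicated. Let $F_1,\dots,F_K$ and $G$ be fixed, with $\pi_0<1$, and suppose that the characteristic function of no $F_k$ vanishes on an interval. Then the power of method D is at least $\Pi(q')-o(1)$ for every $q'<q$.
\item[(c)] Suppose the design is replicated. Let the $F_k$ be fixed centred normal distributions with $P_0$ non-singular, and let $G$ vary arbitrarily with $m$ subject to $1\le s=o(m)$. Then the power of method D is at least $\Pi(q)-o(1)$.
\end{itemize}
\end{theorem}

The condition in (b) holds, for example, for all distributions with exponentially bounded tails and for all infinitely divisible distributions. In (c), method D matches a test which compares the fully pooled $z$ score with $\sqrt{2\log(m/s)}$. That test is valid only because the errors happen to be normal, whereas method D is valid whatever their distributions are.

\subsection*{Sparse associations with aberrant cohorts}

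Now suppose that all differences between cohorts are observed, with one source of error per cohort, and that there are at least two case cohorts and two control cohorts. Let $T$ be the smallest frequency in a case cohort minus the largest in a control cohort. Put $\ell=\log(m/s)$, and allow all distributions to depend on $m$.

\begin{theorem}\label{thm:sparse}
Let $1\le s=o(m)$. Suppose that for some $b=b_m$ with $|\log b|=O(\log\ell)$:
\begin{itemize}
\item[(i)] for each cohort, $e_{ik}/b\to0$ in probability and $\Pr(|e_{ik}|\ge b/2)\le e^{-\kappa\ell}$ for some fixed $\kappa>0$;
\item[(ii)] $P_0(T\ge bt)=e^{-(J(t)+o(1))\ell}$ for $0<t\le t_1$, where $t_1>1$ and $J$ is continuous and strictly increasing with $J(0)=0$ and $J(1)=1$.
\end{itemize}
Set $\gamma=1$ if $J$ is concave or strictly convex on $[0,1]$, and $\gamma=2$ otherwise. Then for every $\epsilon>0$ the power of method D is at least
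\[
\frac{G\big([(\gamma+\epsilon)b,\infty)\big)}{1-\pi_0}-o(1).
\]
\end{theorem}

To first order, $b$ is the threshold which an oracle would apply to $T$. Negative effects are treated by exchanging cases and controls.

For cohort sizes $n_k$, let $n_*=(1/n_{\rm case}+1/n_{\rm control})^{-1}$ be the effective size of the pooled study. Let $n_{-A}$ be its value after deleting a set $A$ of cohorts, taken as 0 if no cases or no controls remain.

\begin{corollary}\label{cor}
Let $1\le s=o(m)$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] $F_k$ has density proportional to $\exp(-a_k|x|^p)$, for fixed $p>0$ and $a_k>0$.
\item[(b)] $F_k=(1-\epsilon_k)\mathcal N(0,1/n_k)+\epsilon_kH_k$, where the $H_k$ are arbitrary and $\epsilon_k\le(s/m)^{\rho_k}$. The $n_k$ and $\rho_k$ are fixed, and $\sum_{k\in A}\rho_k>1-n_{-A}/n_*$ for every non-empty $A$.
\end{itemize}
Then method D and the oracle have the same detection threshold $b$. That is, for each $\epsilon>0$, the power of method D tends to 1 if all non-zero effects have size at least $(1+\epsilon)b$, and $\Pi(q)\to0$ if all have size at most $(1-\epsilon)b$. In case (b), $b=\sqrt{2\ell/n_*}$, the threshold of a pooled study without aberrance.
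\end{corollary}

For four cohorts of equal size, (b) holds if every $\rho_k>1/2$. Each cohort may therefore be arbitrarily wrong at nearly $\sqrt{ms}$ SNPs without changing the threshold. Beyond that rate, SNPs aberrant in both case cohorts can outnumber the true associations.

\subsection*{Recommended applications}

Table~\ref{tab:designs} applies Theorem~\ref{thm:main} to the designs of~\cite{liley}.

\begin{table}[h]
\centering
\caption{Designs in which discoveries can be made without a known null distribution}
\label{tab:designs}
\begin{tabular}{lc}
Data available & Replicated\\ \hline
Discovery and replication statistics of method A & yes\\
Discovery and replication statistics of method B & yes\\
Discovery and replication statistics of method C & no\\
One case cohort and several control cohorts (partial replication) & no\\
All differences among $C_0,C_1,C_0',C_1'$ & yes\\
\quad with a batch effect common to $C_0$ and $C_1$ & yes\\
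\quad with a batch effect common to $C_1$ and $C_1'$ & no
\end{tabular}
\end{table}

For method B, in units of effect size, $c=(1,1)$. The error in $C_0$ acts along $(1,w)$, where $w<1$ is the share of $C_0$ in the pooled controls. The protection which method B loses at an individual SNP can therefore be recovered across the genome. In method C the same error acts along $c$, and nothing can be recovered.

Sharing controls remains worthwhile. With normal errors, any analysis of the two statistics of method A loses at least a proportion
\[
\frac{(n_0n_1'-n_0'n_1)^2}{(n_0+n_0')(n_1+n_1')(n_0+n_1)(n_0'+n_1')}
\]
of the effective sample size $n_*$. This is the quantity $\det\Sigma_A$ of~\cite{liley}. Method D, applied to all differences, has no such asymptotic loss.

\section*{Discussion}

Replication is usually regarded as a safeguard bought at some cost in power. The results above show that a second case cohort and a second control cohort can remove the need to know the null distribution, and that in the settings studied the cost vanishes as the number of SNPs grows. One further cohort on each side is both necessary and sufficient.

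The main caveat is A1. A SNP which is difficult to genotype in every cohort has dependent errors, so SNPs should be stratified by frequency and quality, and known shared batches should be entered in the design. Effects are also assumed to be equal in all case cohorts. The guarantee concerns the list of hits as a whole, and so does not conflict with the single-SNP bounds of~\cite{liley}.

Method D establishes what is statistically possible. It involves a non-convex optimisation over distributions, and no efficient algorithm or finite-sample power comparison is offered here. It is also left open whether $\gamma=1$ is attainable in Theorem~\ref{thm:sparse} for every $J$.

\section*{Methods}

\subsection*{Definitions}

Put $v_0=c$ and $Bx=\sum_{k=0}^Kx_kv_k$. Given $(\tilde F,\tilde G)$, let $X_0\sim\tilde G$ and $X_k\sim\tilde F_k$ be independent, so that $Y=BX$ has distribution $\tilde P$. Call $(\tilde F,\tilde G)$ \emph{compatible} if $\tilde\pi_0\ge\pi_*$ and
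\begin{equation}
\Big|\sqrt{\tilde P(R)}-\sqrt{P(R)}\Big|\le2\sqrt{L\lambda_R/m}\qquad\text{for all }R. \label{eq:compat}
\end{equation}
The set of compatible distributions is not random. Below, $\kappa$ denotes a positive constant which may change from line to line.

We use the following \emph{centring} argument. If a sum of independent variables lies in an interval of length $h$ with probability at least $1-\epsilon>1/2$, then by conditioning each summand does too, and its interval contains its median. Apply this to $\ip{Y}{v_k}$. If $Y$ is tight along a sequence, then so is each $X_k$ minus its median. The median of $X_0$ is 0. Shifting $(X_1,\dots,X_K)$ by a vector annihilated by $B$ changes neither $\tilde P$ nor $\tilde P_0$, so we may assume that the $X_k$ themselves are tight. Likewise, if $Y/b\to0$ in probability, we may assume that every $X_k/b\to0$ in probability.

\subsection*{General type-1 error rate}

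\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $N$ be a sum of indicators, one for each SNP, with mean $\mu$. H\"older's inequality over the classes in A3 gives $Ee^{tN/L}\le\exp\{\mu(e^t-1)/L\}$ for all real $t$, as in~\cite{janson}. Since $y\log y-y+1\ge(\sqrt y-1)^2$, Chernoff's bound shows that each of the events $\pm(\sqrt N-\sqrt\mu)>\sqrt{L\lambda}$ has probability at most $e^{-\lambda}$. Markov's inequality gives the same bound for $N>e^\lambda\mu$.

Apply the two-sided bound to $N(R)$. To the number of null SNPs in $R$, apply whichever of the two upper limits is smaller. The total failure probability is at most $\sum_R3e^{-\lambda_R}\le\delta$. On the remaining event $\mathcal E$ the true distributions are a candidate, so every region $R$ contains at most $U(R)$ null SNPs.
\end{proof}

On $\mathcal E$, every candidate is compatible, and
\begin{equation}
\text{number of true hits}\ \ge\ N(R)-U(R)\quad\text{whenever }U(R)\le qN(R). \label{eq:hits}
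\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $c=\alpha v_k$, replace $e_{ik}$ by $e_{ik}+\alpha\theta_i$ and $\theta_i$ by 0. The data are unchanged and A1--A3 still hold, but now every hit is false.
\end{proof}

\subsection*{Power with a fixed proportion of associations}

\begin{lemma}\label{lem:ident}
Under the conditions of Theorem~\ref{thm:main}(b), if $\tilde P=P$ and $\tilde\pi_0\ge\pi_*$, then $\tilde G=G$ and $\tilde P_0=P_0$.
\end{lemma}

\begin{proof}
The characteristic function of $P$ is $\chi(t)=g(\ip tc)\prod_k\chi_k(\ip t{v_k})$, where $g$ and $\chi_k$ are those of $G$ and $F_k$. It has a second such factorisation with tildes. Both $g$ and $\tilde g$ have real part at least $2\pi_*-1>0$. Hence $\psi=\log g-\log\tilde g$, with principal logarithms, is bounded and continuous. Also $\chi\neq0$ on a dense open set.

As the design is replicated, there are vectors $h_k$ with $\ip{h_k}{v_k}=0$ and $\ip{h_k}c=1$. Write $h_A=\sum_{k\in A}h_k$. For each real $u$, the product
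\[
\prod_{A\subseteq\{1,\dots,K\}}\chi(t+uh_A)^{(-1)^{|A|}}
\]
has non-zero factors for a dense set of $t$. The terms in $\chi_k$ cancel between $A$ and $A\cup\{k\}$. Comparing the two factorisations and using continuity,
\[
\sum_{j=0}^K(-1)^j\binom Kj\psi(\tau+ju)\in2\pi i\mathbb Z\qquad\text{for all }\tau,u.
\]
This sum is continuous and vanishes at $u=0$, so it vanishes everywhere. Thus $j\mapsto\psi(ju)$ is a bounded polynomial on the integers, and $\psi(u)=\psi(0)=0$. So $g=\tilde g$, and dividing $\chi$ by it gives $P_0=\tilde P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take a Borel set with positive probability which is allowed to the oracle at level $q'$. By regularity it can be approximated in $P$-measure by a finite union $R$ of closed rational boxes. Since $\pi_0P_0\le P$, a close approximation has almost the same power and satisfies $\pi_0P_0(R)<qP(R)$.

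Consider any sequence of compatible distributions. By~\eqref{eq:compat}, $\tilde P\to P$ on each fixed region. Every open set is an increasing union of regions, so $\tilde P\to P$ weakly. After centring, every subsequence has a further subsequence along which $\tilde G$ and the $\tilde F_k$ converge. The limit of $\tilde G$ has mass at least $\pi_*$ at 0, so Lemma~\ref{lem:ident} applies to the limits. Hence $\tilde G\to G$ and $\tilde P_0\to P_0$ weakly.

As $\{0\}$ and $R$ are closed, $\limsup\tilde\pi_0\tilde P_0(R)\le\pi_0P_0(R)$. Therefore, uniformly on $\mathcal E$, we have $U(R)/m\le\pi_0P_0(R)+o(1)$ and $N(R)/m\to P(R)$. The result follows from~\eqref{eq:hits}.
\end{proof}

\subsection*{Power with sparse associations}

From now on $1\le s=o(m)$, so $\ell\to\infty$. Call regions \emph{simple} if their length is $O(\log\ell)$. For these, $\lambda_R=O(\log\ell)$ if $s\le\sqrt m$, and $\lambda_R=o(s)$ otherwise. Since $|P(R)-P_0(R)|\le e^{-\ell}$, equation~\eqref{eq:compat} gives, for simple $R$,
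\begin{equation}
\tilde P(R)\le2P_0(R)+\eta,\qquad P_0(R)\le2\tilde P(R)+\eta,\qquad\eta=O(e^{-\ell}\log\ell). \label{eq:compare}
\end{equation}

Suppose that $R_m$ is simple, and that every sequence of compatible distributions has a subsequence along which, for some $\kappa>0$,
\begin{equation}
\tilde\pi_0\tilde P_0(R_m)=O\big(e^{-\ell-\kappa\sqrt\ell}\big). \label{eq:goal}
\end{equation}
Then on $\mathcal E$ we have $\nu(R_m)=o(s\ell^{-C})$ for every $C$. It follows that $U(R_m)=o(s)$, by the second term in its definition if $s\le\sqrt m$ and by the first otherwise. By~\eqref{eq:hits}, on $\mathcal E$ there are at least $N(R_m)-U(R_m)/q$ true hits. The number of associated SNPs has second moment $O(s^2)$, so the complement of $\mathcal E$ costs $O(s\sqrt\delta)$ in expectation. Hence \emph{\eqref{eq:goal} implies that method D has at least the power of the fixed region $R_m$, less $o(1)$.}

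To prove~\eqref{eq:goal} we pass to a large deviation limit. Any sequence of vectors $Z$ with independent real coordinates has a subsequence satisfying a large deviation principle at speed $\ell$ on a product of copies of $[-\infty,\infty]$. Its rate function is $I(x)=\sum_kI_k(x_k)$, with each $I_k\ge0$ lower semicontinuous~\cite[Lemma 4.1.23 and Exercise 4.2.7]{dz}. We use this in the following form.
\begin{itemize}
\item[(L1)] If $O$ is a neighbourhood of $x$, then $\Pr(Z\in O)\ge e^{-(I(x)+o(1))\ell}$.
\item[(L2)] If $I>a$ at every limit point of every sequence $x^{(m)}\in\Gamma_m$, then $\Pr(Z\in\Gamma_m)=O(e^{-(a+\kappa)\ell})$ for some $\kappa>0$.
\end{itemize}
The second is the usual upper bound combined with compactness. We call $I_k(x_k)$ the \emph{cost} of $x_k$. Events of cost below 1 are visible in the data, while the associated SNPs appear at cost 1.

In the next lemma, $Q_k(r)$ represents the largest value which summand $k$ can reach at cost $r$. The lemma says that when the visible tail of a sum is strictly log-concave, several summands cannot cooperate to jump beyond its edge.

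\begin{lemma}\label{lem:rigid}
Let $Q$ be continuous, strictly increasing and strictly concave on $[0,1]$, with $Q(0)=0$. Let $Q_0,\dots,Q_K$ be non-decreasing real functions on $[0,1)$ which vanish at 0. For $r\in[0,1)^{K+1}$ write $|r|=\sum r_k$ and $V(r)=\sum Q_k(r_k)$. Suppose that for each $u<1$ the maximum of $V$ on $\{|r|=u\}$ is attained and equals $Q(u)$.
\begin{itemize}
\item[(a)] The maximiser $a(u)$ is unique. The functions $a_k(u)$ and $w_k(u)=Q_k(a_k(u))$ are non-decreasing and continuous. They are extended to $u=1$ by their limits.
\item[(b)] If $r\in[0,1)^{K+1}$ and $|r|=1$, then $V(r)\le Q(1)$.
\item[(c)] If equality holds in (b), there are $u\le1$ and an index $k$ with $r_k>0$ such that $r_j=a_j(u)$ and $Q_j(r_j)=w_j(u)$ for all $j\ne k$.
\end{itemize}
\end{lemma}

The lemma is proved in Appendix~\ref{apx:rigid}, Theorem~\ref{thm:main}(c) in Appendix~\ref{apx:normal}, and Corollary~\ref{cor} in Appendix~\ref{apx:cor}.

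\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $t=\gamma+\epsilon/2$ and $R_m=\{T\ge bt\}$. Here and below, thresholds are rounded by $o(b)$ so that regions are simple. By (i), a SNP with effect at least $(\gamma+\epsilon)b$ falls in $R_m$ with probability tending to 1. It remains to prove~\eqref{eq:goal}.

Under compatible distributions, $T=S_0+S_1+S_2$. Here $S_0$ is the effect, $S_1$ is the smallest case error and $-S_2$ is the largest control error, and these are independent. By~\eqref{eq:compare} and (i), $T/b\to0$ in probability. By the centring argument, after adding a common constant to all errors, each $S_j/b\to0$ in probability.

Pass to a large deviation limit for $(S_j/b)$. Then $I_j(0)=0$. Put $Q_j(r)=\max\{x:I_j(x)\le r\}$ and $Q=J^{-1}$. By~\eqref{eq:compare} and (ii), $\tilde P(T\ge bx)=e^{-(J(x)+o(1))\ell}$ for $0<x<1$. By (L1), $V(r)\le Q(|r|)$ whenever $|r|<1$. By (L2) applied to $\{\sum_j\max(x_j,0)\ge Q(u)\}$, this bound is attained at each level $u<1$.

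Suppose that some $(x_1,x_2)$ with $\max(x_1,0)+\max(x_2,0)\ge t$ has costs $r_j=I_j(x_j)$ with $r_1+r_2\le1$. We derive a contradiction, after which (L2) gives~\eqref{eq:goal}.

First suppose $r_1,r_2<1$, so that $t\le Q_1(r_1)+Q_2(r_2)$. The right side is at most $Q(r_1)+Q(r_2)\le2$. If $J$ is concave, then $Q$ is superadditive and it is at most 1. If $J$ is strictly convex, it is at most 1 by Lemma~\ref{lem:rigid}(b), or directly if $r_1+r_2<1$. Each case contradicts $t>\gamma$.

Otherwise one cost is 1 and the other is 0. We treat $r_1=1$; the other case is symmetric. Then $x_2\le Q_2(0)=0$, so $x_1\ge t$. Fix $1<t''<t'<\min(t,t_1)$. For a case cohort $k$, let $T_k$ be its frequency minus the largest control frequency. Since $(S_0+S_2)/b\to0$ in probability, (L1) gives
\begin{equation}
\prod_k\tilde P(T_k\ge bt'')\ \ge\ (1-o(1))\prod_k\Pr(X_k\ge bt')\ =\ (1-o(1))\Pr(S_1\ge bt')\ \ge\ e^{-(1+o(1))\ell}, \label{eq:cases}
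\end{equation}
with products over case cohorts.

Under the true distributions, put $p_k=P_0(T_k\ge bt'')$. By (i), $p_k\le2e^{-\kappa\ell}$. Given the largest control error, the events $T_k\ge bt''$ are independent, with probabilities decreasing in that error. Chebyshev's association inequality therefore gives
\[
\prod_kp_k\le P_0(T\ge bt'')=e^{-(J(t'')+o(1))\ell}.
\]
There are at least two factors and $J(t'')>1$, so $\prod_k(2p_k+\eta)=O(e^{-(1+\kappa)\ell})$. By~\eqref{eq:compare}, this contradicts~\eqref{eq:cases}.
\end{proof}

\section{Appendices}

\subsection{Rigidity of tails}\label{apx:rigid}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
(a) Let $r,r'$ be maximisers, at possibly different levels. Their coordinatewise maximum and minimum satisfy
\[
V(r\vee r')+V(r\wedge r')=Q(|r|)+Q(|r'|).
\]
If $r$ and $r'$ are not comparable and $|r\vee r'|<1$, this contradicts strict concavity of $Q$. So any two maximisers are comparable or have $|r\vee r'|\ge1$.

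Suppose that the maximisers at levels up to $t<1$ form a chain, as is true for $t=0$. Then $a(u)$ is unique and continuous on $[0,t]$. Let $r$ be a maximiser with $|r|\ge t$. On $[0,t]$ the function $u\mapsto|a(u)\vee r|$ is continuous, starts at $|r|$, and takes no value in $(|r|,1)$. It is therefore constant, and $r\ge a(t)$.

Two maximisers with levels in $[t,t+(1-t)/3]$ thus have $|r\vee r'|\le t+2(1-t)/3<1$, and are comparable. Repeating this step shows that all maximisers form a chain. The $a_k$ and $w_k$ are then non-decreasing, with continuous sums $u$ and $Q(u)$, so they are continuous.

(b) Write $a_j=a_j(1)$, and define $\bar Q_j$ on $[0,a_j]$ by $\bar Q_j(a_j(u))=w_j(u)$. This function is continuous, and equals $Q_j$ at 0 and on $[0,a_j)$. Put $h=a_j(u')-a_j(u)$, so that $u+h$ lies between $u$ and $u'$. Replacing the $j$th coordinate of $a(u)$ by $a_j(u')$ gives
\[
w_j(u')-w_j(u)\le Q(u+h)-Q(u).
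\]
So $\bar Q_j$ is touched from above at each interior point by a strictly concave function, and is itself strictly concave.

If $\rho<1$, $t_j\in[0,a_j]$ for $j\neq k$, and $\rho+\sum_{j\ne k}t_j=1$, then
\begin{equation}
Q_k(\rho)+\sum_{j\ne k}\bar Q_j(t_j)\le Q(1). \label{eq:edge}
\end{equation}
To see this, multiply the $t_j$ by a factor below 1, apply the hypothesis, and let the factor tend to 1.

Now let $|r|=1$ and $A=\{k:r_k\ge a_k\}$. For $k\in A$ put $g_k=Q_k(r_k)-\bar Q_k(a_k)\ge0$. If $r=a(1)$, then~\eqref{eq:edge} gives $g_k=0$ for all $k$. This proves (b), and (c) with $u=1$.

Otherwise, define
\[
\alpha_k=\frac{r_k-a_k}{\sum_{l\in A}(r_l-a_l)},\qquad
\Psi(\alpha)=\sum_{j\notin A}\Big[\bar Q_j(a_j)-\bar Q_j\big(a_j-\alpha(a_j-r_j)\big)\Big].
\]
The function $\Psi$ is strictly convex on $[0,1]$, with $\Psi(0)=0$. For $k\in A$, apply~\eqref{eq:edge} with $\rho=r_k$, with $t_j=a_j$ on $A\setminus\{k\}$, and with $t_j=a_j-\alpha_k(a_j-r_j)$ off $A$. This gives
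\[
g_k\le\Psi(\alpha_k)\le\alpha_k\Psi(1).
\]
Summing over $A$, we obtain $V(r)-Q(1)=\sum_Ag_k-\Psi(1)\le0$.

(c) Equality forces $\alpha_k=1$ for some $k$, so $r_k>a_k$. Choose $u<1$ with $\sum_{j\ne k}a_j(u)=1-r_k$. By~\eqref{eq:edge},
\[
\sum_{j\ne k}w_j(u)\le Q(1)-Q_k(r_k)=\sum_{j\ne k}Q_j(r_j).
\]
Replacing $r_k$ by $a_k(u)$ therefore turns $r$ into a maximiser at level $u$, which must be $a(u)$.
\end{proof}

\subsection{Normal errors}\label{apx:normal}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Choose the inner product on $\R^d$ for which $P_0$ is standard normal, and rescale effects so that $|c|=1$. Then $\ip Yc$ is the pooled $z$ score. Put $z=\sqrt{2\ell}$, and let $\Phi$ be the standard normal distribution function.

Any set allowed to the oracle has null probability $O(e^{-\ell})$. By the Neyman--Pearson lemma, it contains a SNP with effect $\theta$ with probability at most $\Phi(|\theta|-z)+o(1)$, uniformly in $\theta$.

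Fix $\epsilon>0$, and write $y^\perp$ for the component of $y$ orthogonal to $c$. By rounding the coefficients of a truncated cone with $2d-1$ faces, we obtain a simple region $R_m$ with
\[
\big\{\ip yc\ge z+2\epsilon,\ |y^\perp|\le z^{-1/2}\ip yc\big\}\subseteq R_m\subseteq\big\{\ip yc\ge z+\epsilon,\ |y^\perp|\le z^{-1/4}\ip yc\big\}.
\]
The region $R_m\cup(-R_m)$ contains a SNP with effect $\theta$ with probability at least $\Phi(|\theta|-z-2\epsilon)-o(1)$. Since $\epsilon$ is arbitrary, by symmetry it suffices to prove~\eqref{eq:goal} for $R_m$.

\medskip\noindent\emph{Step 1: the limiting costs.}
Take a sequence of compatible distributions. By~\eqref{eq:compare}, $Y/z\to0$ in probability. Centre the $X_k$ and pass to a large deviation limit for $X/z$, so that $I_k(0)=0$. Then:
\begin{itemize}
\item[(1)] $I(x)\ge\min(|Bx|^2,1)$ for finite $x$, and $I_k(\pm\infty)\ge1$. In particular, $I_k$ vanishes only at 0.
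\item[(2)] If $|y|<1$, there is a finite $x$ with $Bx=y$ and $I(x)=|y|^2$.
\end{itemize}
For (1), combine (L1) with~\eqref{eq:compare}, applied to a small rational box about $Bx$, or to the complement of a large one, dilated by $\lceil z\rceil$.

For (2), call the boxes of a coordinate grid of mesh $1/\lceil z\rceil$ \emph{cells}. By~\eqref{eq:compare}, for each fixed $\kappa>0$,
\begin{equation}
\tilde P(C)\asymp P_0(C)\quad\text{uniformly over cells }C\subseteq\{|Y|\le(1-\kappa)z\}. \label{eq:cells}
\end{equation}
The cell containing $zy$ thus has probability $e^{-(|y|^2+o(1))\ell}$, and (L2) and (1) give (2).

\medskip\noindent\emph{Step 2: the point in (2) is unique.}
For $0<|y|<1$ put $\hat y=y/|y|$. By (1) and (2), Lemma~\ref{lem:rigid} applies with
\[
Q(u)=\sqrt u,\qquad Q_k(r)=\max\{\ip{\hat y}{v_k}x:I_k(x)\le r\}.
\]
If $x$ is as in (2), its vector of costs is a maximiser at level $u=|y|^2$. Hence $I_k(x_k)=a_k(u)$ and $\ip{\hat y}{v_k}x_k=w_k(u)$. This determines $x_k$ unless $\ip{\hat y}{v_k}=0$. In that case $Q_k\equiv0$, so $a_k(u)=0$ and $x_k=0$.

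Denote the unique point by $x(y)$, with $x(0)=0$. By uniqueness and lower semicontinuity, it is continuous on the open unit ball. Changing one coordinate and using (1) gives
\begin{equation}
I_k(x_k(y)+\tau)\ge I_k(x_k(y))+2\tau\ip y{v_k}+\tau^2|v_k|^2\qquad\text{if }|y+\tau v_k|\le1. \label{eq:support}
\end{equation}
Add these inequalities for two nearby points $y,y'$, with $\tau=\pm(x_k(y')-x_k(y))$. It follows that $x_k(y')-x_k(y)$ lies between 0 and $\ip{y'-y}{v_k}/|v_k|^2$. Subdividing segments extends this to all pairs in the ball. So $x_k(y)$ is a non-decreasing Lipschitz function of $\ip y{v_k}$ alone. It extends to the closed ball, and we put $x^*=x(c)$.

\medskip\noindent\emph{Step 3: only $x^*$ can produce a false hit at cost at most 1.}
Let $\Gamma_m=\{x:x_0=0,\ zBx\in R_m\}$. Let $x$ be a limit point of a sequence $x^{(m)}\in\Gamma_m$, with $I(x)\le1$.

If some $I_k(x_k)=1$, then $k\ne0$, $x_k\neq0$ and all other coordinates are 0. The direction of $Bx^{(m)}$ then tends both to that of $\pm v_k$ and to $c$, which is impossible in a replicated design.

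So all costs $r_k=I_k(x_k)$ are below 1. Hence $x$ is finite, $Bx=tc$ with $t\ge1$, and $|r|=1$ by (1). Apply Lemma~\ref{lem:rigid} with $\hat y=c$. Part (b) gives $1\le t\le V(r)\le1$, so $\ip c{v_j}x_j=Q_j(r_j)$ for all $j$. By part (c), there are $u\le1$ and $k\ne0$ such that $x_j=x_j(\sqrt u\,c)$ for all $j\ne k$. Then
\[
(1-\sqrt u)\,c=\big(x_k-x_k(\sqrt u\,c)\big)v_k,
\]
which forces $u=1$ and $x=x^*$.

If $x_0^*\ne0$, there is no such limit point, and (L2) gives~\eqref{eq:goal}. So assume $x_0^*=0$. By monotonicity, $x_0(y)=0$ whenever $\ip yc\ge0$. By (L2), it is enough to find a fixed neighbourhood $W$ of $x^*$ with
\begin{equation}
\Pr\big(X_0=0,\ \ip Yc\ge z+\epsilon,\ X/z\in W\big)=O(e^{-\ell-\epsilon z}). \label{eq:local}
\end{equation}

\medskip\noindent\emph{Step 4: generating functions inside the ball.}
Let $k\ge1$. Replacing $y$ by its projection on the line through $v_k$ leaves the inequality in~\eqref{eq:support} unchanged. For $y$ near $c$, the norm of this projection is bounded away from 1. Hence there is $\omega>0$ such that, for all $y$ in the open ball sufficiently near $c$, the inequality holds for $|\tau|\le2\omega$, and $|x_k(y)-x_k^*|<\omega$.

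Let $\mathcal Y$ be any finite set of such points. Put $W=\prod_{k=0}^KW_k$, where $W_k=[x_k^*-\omega,x_k^*+\omega]$ for $k\ge1$, and $W_0=[-\omega_0,\omega_0]$ with $0<\omega_0<\min_{\mathcal Y}(1-|y|)$. We claim that
\begin{equation}
\log E\big[e^{z\ip yY};\,X/z\in W\big]=\ell|y|^2+O(1)\qquad(y\in\mathcal Y). \label{eq:mgf}
\end{equation}

For the upper bound, sum~\eqref{eq:support} over $k$. For $x\in W$ this gives
\[
2\ip y{Bx}-I(x)\le|y|^2-\sum_k|v_k|^2(x_k-x_k(y))^2.
\]
Cover the part of $W$ outside a small neighbourhood of $x(y)$ by finitely many small boxes, and apply (L2) to each. This part contributes $O(e^{(|y|^2-\kappa)\ell})$ to the expectation. On the remaining part $|Y|\le(1-\kappa)z$. The integrand varies by a bounded factor on each cell, so by~\eqref{eq:cells} this part contributes at most a constant times $\int e^{z\ip y\cdot}\,dP_0=e^{\ell|y|^2}$.

For the lower bound, consider the cells within distance 1 of $zy$. Without the restriction to $W$, they contribute at least a positive constant times $e^{\ell|y|^2}$, by~\eqref{eq:cells}. Since $x(y)$ is unique and interior to $W$, (L2) shows that the restriction removes only $O(e^{(|y|^2-\kappa)\ell})$. This proves~\eqref{eq:mgf}.

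\medskip\noindent\emph{Step 5: extrapolation to the edge.}
Define
\[
\Lambda(y)=\sum_{k=1}^K\log E\big[e^{z\ip y{v_k}X_k};\,X_k/z\in W_k\big],\qquad
f(t)=\log E\big[e^{ztX_0};\,X_0/z\in W_0\big],
\]
and $\Delta(y)=\ell|y|^2-\Lambda(y)$. By independence and~\eqref{eq:mgf}, $\Delta(y)=f(\ip yc)+O(1)$ on $\mathcal Y$.

Let $K'=K+2$. Choose $h_1,\dots,h_{K'}$ with $\ip{h_k}c=-1$ for all $k$, and $\ip{h_k}{v_k}=0$ for $k\le K$. Differencing along $h_k$ removes the $k$th term of $\Lambda$, and three differences remove a quadratic. So for all $y$ and $\beta$,
\begin{equation}
\sum_{A\subseteq\{1,\dots,K'\}}(-1)^{|A|}\Delta(y+\beta h_A)=0. \label{eq:diff}
\end{equation}

Choose an integer $M$ so large that every polynomial $\varphi$ of degree below $K'$ satisfies
\[
|\varphi(0)-\varphi(1)|\le\tfrac12\max_{1\le i\le M}|\varphi(i)|.
\]
This is possible by rescaling $[0,M]$ to $[0,1]$, where the derivative of such a polynomial is bounded by a constant times its maximum.

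Let $\mathcal Y$ consist of the points $(1-i\beta)c+\beta h_A$ with $0\le i\le M$ and $i+|A|\ge1$. Their squared norms are $1-2\beta(i+|A|)+O(\beta^2)$, so they are allowed in Step 4 for a small fixed $\beta>0$.

Put $\xi_0=\Delta(c)$, and $\xi_i=f(1-i\beta)$ for $i\ge1$. By~\eqref{eq:diff}, the differences of order $K'$ of $\xi_0,\dots,\xi_{M+K'}$ are $O(1)$. Hence $\xi_i=\varphi(i)+O(1)$ for a polynomial $\varphi$ of degree below $K'$, which may depend on $m$.

The function $f$ is convex with $f(0)\le0$. Also $f\ge-\log2$, because $X_0=0$ with probability above $1/2$. So $-\log2\le\xi_i\le\xi_1+\log2$ for $1\le i\le M$. By the choice of $M$,
\[
\xi_0\ge\xi_1-\tfrac12\xi_1-O(1)\ge-O(1).
\]
That is, $\Lambda(c)\le\ell+O(1)$. By Markov's inequality, the probability in~\eqref{eq:local} is at most $e^{\Lambda(c)-z(z+\epsilon)}=O(e^{-\ell-\epsilon z})$, as required.
\end{proof}

\subsection{Detection thresholds}\label{apx:cor}

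\begin{proof}[Proof of Corollary~\ref{cor}]
In case (a), let $a_{\rm case}$ and $a_{\rm control}$ be the sums of the $a_k$ on each side, and put
\[
a_*=\min_{0\le x\le1}\{a_{\rm case}x^p+a_{\rm control}(1-x)^p\}.
\]
At a null SNP, $T$ is the sum of two independent variables with upper tails $\exp\{-(a_{\rm case}+o(1))t^p\}$ and $\exp\{-(a_{\rm control}+o(1))t^p\}$. Hence $P_0(T\ge t)=\exp\{-(a_*+o(1))t^p\}$. Condition (ii) of Theorem~\ref{thm:sparse} holds with $b=(\ell/a_*)^{1/p}$ and $J(t)=t^p$.

In case (b), take $b=\sqrt{2\ell/n_*}$. Condition on the set $A$ of cohorts whose error is drawn from $H_k$. If cases and controls both remain, $T$ is at most their pooled difference, which is $\mathcal N(0,1/n_{-A})$. Therefore
\[
P_0(T\ge bt)\le\sum_A\exp\Big\{-\ell\Big(\sum_{k\in A}\rho_k+t^2\,\frac{n_{-A}}{n_*}\Big)\Big\}=O(e^{-t^2\ell})
\]
for $t$ up to some $t_1>1$. The term $A=\emptyset$ gives a matching lower bound on the exponential scale, by case (a) with $p=2$ and $a_k=n_k/2$. So $J(t)=t^2$.

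In both cases condition (i) holds and $\gamma=1$. The same is true with cases and controls exchanged. Applying~\eqref{eq:goal} to the union of the two regions proves the claim for method D.

For the oracle, let $|\theta|\le(1-\epsilon)b$ and let $y$ range over a fixed ball. Integrating the joint density of the errors over a unit interval of common shifts, near the minimiser in $a_*$, shows that $P_0$ has density at least $e^{-(1-\kappa)\ell}$ at $\theta c+y$. In case (b), only the normal component is used. A set with null probability $O(e^{-\ell})$ therefore meets the ball about $\theta c$ in vanishing Lebesgue measure. Up to $o(1)$ in total variation, the errors have a fixed density. So the set contains a SNP with effect $\theta$ with probability $o(1)$, uniformly in $\theta$, and $\Pi(q)\to0$.
\end{proof}

\end{document}
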